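\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the Approximation Guarantee\\ for the Variational H\"older Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the guarantee of Bouchard and Lakshminarayanan for the Variational H\"older (VH) bound: if the relative gap of the bound is below $\varepsilon$, then the VH approximation is within $\sqrt{2\varepsilon}+\varepsilon$ of the target in $\mathcal L_1$. The original proof combines the Cauchy--Schwarz inequality, H\"older's inequality with a second pair of exponents, and the triangle inequality. Ours applies the arithmetic--geometric mean inequality once, with a test function that takes two values. It gives the same constants for all exponents and all $\varepsilon>0$, and it carries over to any number of factors.
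\end{abstract}

\section{Introduction}

Variational inference replaces an intractable integral by a bound that can be optimized. The optimization also returns a distribution, which is then used in place of the posterior. To justify this, one has to show that a nearly tight bound forces a nearly correct distribution.

For discrete graphical models, \citet{liu} obtained upper bounds on the partition function from H\"older's inequality. \citet{bl} introduced the Variational H\"older (VH) bound, which also covers continuous spaces. The bound itself (their Theorem~1) is H\"older's inequality after a substitution. Their substantial result is the approximation guarantee (their Proposition~1, proved as their Theorem~3), which is a stability theorem for that inequality. Other stability theorems come from refinements of Young's inequality \citep{ps,aldaz,leng} or from uniform convexity \citep{cfl}. They control different distances, and further steps are needed to reach the normalized target.

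In this work, we prove the guarantee from the weighted arithmetic--geometric mean (AM--GM) inequality alone. We insert a test function into the textbook proof of H\"older's inequality, and let it record the sign of the approximation error. The use of test functions is borrowed from the dual approach to Pinsker-type inequalities \citep{blm,ah}. Our contribution is the resulting direct proof.

\section{Variational H\"older bound}

\paragraph{Notations}
Integrals and norms are taken on an arbitrary measure space $(\mathcal Z,\nu)$, and all functions are measurable. We fix two factors $\gamma_1,\gamma_2\ge0$, a pivot function $\Psi>0$, and exponents $\alpha_1,\alpha_2\in(1,\infty)$ with $1/\alpha_1+1/\alpha_2=1$. The partition function and its VH bound are
\[
I^*:=\int\gamma_1\gamma_2,
\qquad
\bar I:=\|\gamma_1\Psi\|_{\alpha_1}\,\|\gamma_2/\Psi\|_{\alpha_2}.
\]
We assume $I^*>0$ and $\bar I<\infty$. Otherwise $I^*\le\bar I$ is trivial and the densities below are not all defined. The two VH approximations are the probability densities
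\[
p_1:=\frac{(\gamma_1\Psi)^{\alpha_1}}{\|\gamma_1\Psi\|_{\alpha_1}^{\alpha_1}},
\qquad
p_2:=\frac{(\gamma_2/\Psi)^{\alpha_2}}{\|\gamma_2/\Psi\|_{\alpha_2}^{\alpha_2}}.
\]
Our only tool is AM--GM, that is, the concavity of the logarithm:
\[
\prod_i x_i^{\lambda_i}\le\sum_i\lambda_ix_i
\qquad\text{for } x_i\ge0,\quad \lambda_i\ge0,\quad \sum_i\lambda_i=1,
\]
where a factor with exponent zero is read as $1$.

\paragraph{Upper bound to the partition function}
We recall the bound with its textbook proof, for which we claim no novelty.

\begin{theorem}[Bouchard and Lakshminarayanan]\label{th:vh}
We have $I^*\le\bar I$, with equality if $\Psi=\gamma_1^{-1/\alpha_2}\gamma_2^{1/\alpha_1}$ almost everywhere.
\end{theorem}

\begin{proof}
Integrate the AM--GM inequality
\begin{equation}\label{eq:young}
\frac{\gamma_1\gamma_2}{\bar I}=p_1^{1/\alpha_1}p_2^{1/\alpha_2}
\le\frac{p_1}{\alpha_1}+\frac{p_2}{\alpha_2}.
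\end{equation}
The stated pivot gives $(\gamma_1\Psi)^{\alpha_1}=(\gamma_2/\Psi)^{\alpha_2}=\gamma_1\gamma_2$, hence $\bar I=I^*$.
\end{proof}

We write $p^*:=\gamma_1\gamma_2/I^*$ for the target density and $\rho:=I^*/\bar I$, so that $1-\rho$ is the relative gap and
\begin{equation}\label{eq:geo}
\rho\,p^*=p_1^{1/\alpha_1}p_2^{1/\alpha_2}.
\end{equation}

\section{Theoretical Guarantees}

The result that we reprove is the following.

\begin{proposition}[Bouchard and Lakshminarayanan]\label{pr:main}
Let $\varepsilon>0$ and suppose that $I^*>(1-\varepsilon)\bar I$. Then
\begin{align*}
\|p_1-p^*\|_1&<\sqrt{2\varepsilon}+\varepsilon\qquad\text{if }\alpha_1\le2,\\
\|p_2-p^*\|_1&<\sqrt{2\varepsilon}+\varepsilon\qquad\text{if }\alpha_1\ge2.
\end{align*}
\end{proposition}

The complete proof is at the start of the appendix and has two steps. For $\alpha_1\le2$, AM--GM gives $\rho\int wp^*\le\frac12\int(1+w^2)p_1$ for every bounded $w$ (Lemma~\ref{le:test}). We then substitute $w=1\pm\sqrt{2\varepsilon}$, with the sign of $p^*-p_1$. The case $\Psi=1$ is the statement for two arbitrary functions, Theorem~3 of \citet{bl}.

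\paragraph{Choice of norm}
Proposition~1 of \citet{bl} is printed with $\|\cdot\|_2$, whereas their appendix states and proves the result with $\|\cdot\|_1$. The subscript $2$ must be a misprint, because no such bound holds in $\mathcal L_2$. To see this, take two points with $\nu=(\eta,1-\eta)$, and let $p_1\nu=(\frac12,\frac12)$ and $p_2\nu=(\frac9{10},\frac1{10})$. These densities arise from $\gamma_k=\sqrt{p_k}$, $\Psi=1$ and $\alpha_1=\alpha_2=2$. For every $\eta\in(0,1)$ we get $\rho=2/\sqrt5$ and $p^*\nu=(\frac34,\frac14)$, while $\|p_1-p^*\|_2^2=1/(16\eta(1-\eta))$ is unbounded.

\paragraph{Optimal bound}
Other test functions in the same lemma give the best bound that depends only on the gap. This is a by-product, and Proposition~\ref{pr:main} does not rely on it.

\begin{proposition}\label{pr:sharp}
If $\alpha_1\le2$, then
\[
\|p_1-p^*\|_1\le
\begin{cases}
\sqrt{\rho^{-2}-1}&\text{if }\rho^2\ge1/2,\\
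2(1-\rho^2)&\text{if }\rho^2\le1/2.
\end{cases}
\]
For each $\rho\in(0,1]$, equality is attained by an example with $\alpha_1=2$.
\end{proposition}

The proof closes the appendix. The curve is the known tight relation between the $\mathcal L_1$ distance and the $\chi^2$ divergence \citep{rw}, evaluated at $\chi^2=\rho^{-2}-1$.

\paragraph{Mixture approximation}
\citet{bl} also propose the mixture $p_{12}:=p_1/\alpha_1+p_2/\alpha_2$, without an error bound. By \eqref{eq:young}, both $p_{12}-\rho p^*$ and $(1-\rho)p^*$ are nonnegative with integral $1-\rho$. Their difference is $p_{12}-p^*$, so the error of the mixture is at most linear in the gap:
\begin{equation}\label{eq:mix}
\|p_{12}-p^*\|_1\le2(1-\rho).
\end{equation}

\section{Comparison with Earlier Proofs}

Throughout this section, $\alpha_1\le2$.

\subsection{Test functions vs.\ the original argument}

Besides using H\"older's inequality for $\rho\le1$, \citet{bl} take four steps:
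\begin{enumerate}
\item They factor $p_1-\rho p^*$ and apply Cauchy--Schwarz, which bounds its squared $\mathcal L_1$ norm by $Q:=\int_{\{p_1>0\}}(p_1-\rho p^*)^2/p_1$.
\item They expand $Q$ into three integrals.
\item They bound the last of these by H\"older's inequality with the new exponents $\alpha_1/(2-\alpha_1)$ and $\alpha_2/2$, and obtain $Q\le2\varepsilon$.
\item They pass from $\rho p^*$ to $p^*$ by the triangle inequality.
\end{enumerate}
Our proof integrates one pointwise AM--GM inequality and makes one substitution. It invokes none of these three norm inequalities and never divides by a density. It also needs no intermediate distance, since $\|p_1-p^*\|_1$ enters through an identity.

The two arguments are related by duality. Optimizing over $w$ in Lemma~\ref{le:test}, with the variational formula for $\chi^2$ \citep{nwj,bkp}, gives $1+\chi^2(p^*\|p_1)\le\rho^{-2}$. This is the estimate of step~3. The saving is that the test-function form can be proved and used directly, so the divergence never has to be introduced and then converted into a distance.

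\subsection{Test functions vs.\ refined Young inequalities}

The estimate $Q\le2(1-\rho)$ is already contained in \citet{ps}; see also \citet[eq.~(2.4.4)]{aldaz}. On that route, the proof of a refined Young inequality replaces steps~2 and~3, and steps~1 and~4 remain.

\citet{leng} prove $\|p_1-p_2\|_1^2\le2\alpha_1\alpha_2(1-\rho)$, with the optimal constant. They establish another refinement of Young's inequality by a second-derivative computation, and then apply Cauchy--Schwarz. Since $p_1-p_{12}=(p_1-p_2)/\alpha_2$, their theorem and \eqref{eq:mix} give
\[
\|p_1-p^*\|_1\le\sqrt{2(\alpha_1-1)\varepsilon}+2\varepsilon .
\]
This improves on Proposition~\ref{pr:main} for fixed $\alpha_1<2$ and small $\varepsilon$, but does not recover it at $\alpha_1=2$.

\section{Generalization for many factors}

Consider factors $\gamma_1,\dots,\gamma_K\ge0$, pivots $\Psi_1,\dots,\Psi_K>0$, and positive exponents with $\sum_k1/\alpha_k=1$. Set
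\[
h_k:=\Bigl(\frac{\gamma_k}{\Psi_k}\Bigr)^{\alpha_k}\prod_{j}\Psi_j,
\qquad
I^*:=\int\prod_k\gamma_k,
\qquad
\bar I:=\prod_k\Bigl(\int h_k\Bigr)^{1/\alpha_k},
\]
and assume again that $I^*>0$ and $\bar I<\infty$. With $p_k:=h_k/\int h_k$, inequality \eqref{eq:young} becomes
\[
\frac{\prod_k\gamma_k}{\bar I}=\prod_kp_k^{1/\alpha_k}\le\sum_k\frac{p_k}{\alpha_k}.
\]
Integration gives $I^*\le\bar I$, which is Theorem~2 of \citet{bl}. With $p^*:=\prod_k\gamma_k/I^*$ and $\rho:=I^*/\bar I$, the bound \eqref{eq:mix} follows as before for the mixture $\sum_kp_k/\alpha_k$.

If $\alpha_1\le2$, the proof of Lemma~\ref{le:test} applies with $p_2^{1/\alpha_2}$ replaced by $\prod_{k\ge2}p_k^{1/\alpha_k}$ and $p_2/\alpha_2$ by $\sum_{k\ge2}p_k/\alpha_k$. The upper bounds of Propositions~\ref{pr:main} and~\ref{pr:sharp} use only that lemma. They therefore hold for every $p_k$ with $\alpha_k\le2$.

\section{Discussion}

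The VH bound and its approximation guarantee are two instances of one inequality: $w=1$ gives the first, and $w=1\pm\sqrt{2\varepsilon}$ gives the second. The role of the condition $\alpha_1\le2$ is also easy to see. The density $p_1$ has weight $1/\alpha_1$ in the geometric mean \eqref{eq:geo}, and the proof uses $1/2$ of this weight to carry $w^2$. With three or more factors, all exponents may exceed $2$. The lemma then does not apply, although the bound for the mixture still holds.

\begin{thebibliography}{99}

\bibitem[Agrawal and Horel(2020)]{ah}
R.~Agrawal and T.~Horel.
Optimal bounds between $f$-divergences and integral probability metrics.
arXiv:2006.05973, 2020.

\bibitem[Aldaz(2008)]{aldaz}
J.~M. Aldaz.
A stability version of H\"older's inequality.
\emph{J. Math. Anal. Appl.}, 343:842--852, 2008.

\bibitem[Birrell et~al.(2020)]{bkp}
J.~Birrell, M.~A. Katsoulakis, and Y.~Pantazis.
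Optimizing variational representations of divergences and accelerating their statistical estimation.
arXiv:2006.08781, 2020.

\bibitem[Bouchard and Lakshminarayanan(2015)]{bl}
G.~Bouchard and B.~Lakshminarayanan.
Approximate inference with the variational H\"older bound.
arXiv:1506.06100, 2015.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[Carlen et~al.(2014)]{cfl}
E.~A. Carlen, R.~L. Frank, and E.~H. Lieb.
Stability estimates for the lowest eigenvalue of a Schr\"odinger operator.
\emph{Geom. Funct. Anal.}, 24:63--84, 2014.

\bibitem[Leng and Lu(2026)]{leng}
G.~Leng and Y.~Lu.
An optimal stability theorem for H\"older's inequality.
arXiv:2605.31179, 2026.

\bibitem[Liu and Ihler(2011)]{liu}
Q.~Liu and A.~Ihler.
Bounding the partition function using H\"older's inequality.
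In \emph{International Conference on Machine Learning}, 2011.

\bibitem[Nguyen et~al.(2010)]{nwj}
X.~Nguyen, M.~J. Wainwright, and M.~I. Jordan.
Estimating divergence functionals and the likelihood ratio by convex risk minimization.
\emph{IEEE Trans. Inform. Theory}, 56(11):5847--5861, 2010.

\bibitem[Pe\v{c}ari\'c and \v{S}imi\'c(2006)]{ps}
J.~Pe\v{c}ari\'c and V.~\v{S}imi\'c.
A note on the H\"older inequality.
\emph{J. Inequal. Pure Appl. Math.}, 7(5), Article 176, 2006.

\bibitem[Reid and Williamson(2009)]{rw}
M.~D. Reid and R.~C. Williamson.
Generalised Pinsker inequalities.
arXiv:0906.1244, 2009.

\end{thebibliography}

\section*{Appendix}

\subsection*{Pre-requisites}

We use only that $p_1$, $p_2$ and $p^*$ are probability densities with $\rho\,p^*=p_1^{1/\alpha_1}p_2^{1/\alpha_2}$. This relation is symmetric in the two indices, and $\alpha_1\ge2$ means $\alpha_2\le2$. We may therefore assume $\alpha_1\le2$.

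\begin{lemma}\label{le:test}
For every bounded real function $w$,
\[
\rho\int w\,p^*\le\int\frac{1+w^2}{2}\,p_1 .
\]
\end{lemma}

\begin{proof}
The weights $\frac12$, $\frac1{\alpha_1}-\frac12$ and $\frac1{\alpha_2}$ are nonnegative and sum to $1$. By AM--GM,
\[
\rho\,|w|\,p^*
=(w^2p_1)^{\frac12}\;p_1^{\frac1{\alpha_1}-\frac12}\;p_2^{\frac1{\alpha_2}}
\le\frac12\,w^2p_1+\Bigl(\frac1{\alpha_1}-\frac12\Bigr)p_1+\frac1{\alpha_2}\,p_2 .
\]
Now integrate. The last two terms together contribute $\frac12$.
\end{proof}

\subsection*{Proof of Proposition~\ref{pr:main}}

\begin{proof}
The lemma with $w=1$ and the hypothesis give $0\le1-\rho<\varepsilon$. Put $t:=\sqrt{2\varepsilon}$, and let $w:=1+t$ where $p^*\ge p_1$ and $w:=1-t$ elsewhere. Since $(w-1)^2=2\varepsilon$, we have $\frac12(1+w^2)=w+\varepsilon$, and the lemma reads $\rho\int wp^*\le\int wp_1+\varepsilon$. Using $\int(p^*-p_1)=0$ and $w\le1+t$,
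\[
t\,\|p^*-p_1\|_1
=\int w\,(p^*-p_1)
\le\varepsilon+(1-\rho)\int w\,p^*
<\varepsilon+\varepsilon(1+t)
=t\,(t+\varepsilon).
\]
Divide by $t$.
\end{proof}

\subsection*{Proof of Proposition~\ref{pr:sharp}}

\begin{proof}
Let $d:=\|p^*-p_1\|_1$ and $A:=\{p^*\ge p_1\}$. Let $u:=1$ on $A$ and $u:=-1$ elsewhere. For $w=\rho(1+du)$, the lemma reads
\[
\rho^2+\rho^2d\int up^*\le\frac12+\frac{\rho^2(1+d^2)}2+\rho^2d\int up_1 .
\]
Since $\int u(p^*-p_1)=d$, this is $\rho^2(1+d^2)\le1$, which is the first bound.

Next let $x:=\int_Ap_1$ and $y:=\int_Ap^*\le1$. For $w=\mathbf 1_A/\rho$, the lemma gives $x\ge\rho^2(2y-1)$. If $\rho^2\le\frac12$, it follows that
\[
d/2=y-x\le\rho^2+(1-2\rho^2)\,y\le1-\rho^2 .
\]

For equality, take two points with counting measure, $\Psi=1$ and $\alpha_1=\alpha_2=2$. Given probability vectors $a>0$ and $b$, the factors $\gamma_1=\sqrt a$ and $\gamma_2=b/\sqrt a$ give $p_1=a$, $p^*=b$ and $\rho^{-2}=\sum_ib_i^2/a_i$. For $0\le s\le1$, the choice $a=(\frac12,\frac12)$, $b=(\frac{1+s}2,\frac{1-s}2)$ has $d=s$ and $\rho^{-2}=1+s^2$. For $0<s\le\frac12$, the choice $a=(s,1-s)$, $b=(1,0)$ has $d=2(1-s)$ and $\rho^2=s$.
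\end{proof}

\end{document}
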